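\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\cW{\mathcal W}
\def\cP{\mathcal P}
\def\cE{\mathcal E}
\def\d{\mathrm d}
\def\one{\mathbf 1}

\title{Descent, Smoothing, Noise and Proximal Steps Select Different\\ Gradient Flows for Mean-Field Clipped-ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
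\maketitle

\begin{abstract}
\noindent
We ask how much a variational description of training can determine about a two-layer mean-field network with clipped ReLU activation, square loss and isotropic Gaussian initialization. We compare the subsequential limits of four approximations of the gradient flow: gradient descent, smoothing of the activation, additive noise, and Wasserstein proximal steps. For almost every data set with at least two points in dimension at least two, these limits separate immediately. The mass left on a certain kink at a small time $t$ is $(\kappa+o(1))ct^3$, with $\kappa=1,\frac34,\frac58,0$ respectively. The separation can change the implicit regularization by an unbounded factor. On an explicit data set with $M$ orthogonal inputs and bounded labels, and with initial variance $1/M$, all four limits converge to interpolants. The one selected by gradient descent has second moment of order $M$ and predicts a value of order $\sqrt M$ at a test point. The other three have bounded second moments and bounded predictions. As a function of the stopping time, this gap has the largest possible order.
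\end{abstract}

\section{Introduction}

A wide network can fit its training data in many ways, and the theory of implicit regularization asks which of them training returns. The usual first step is to replace the algorithm by a gradient flow. For two-layer networks of infinite width, this is a gradient flow of the loss $L$ on the Wasserstein space of parameter distributions \cite{CB,MMN}.

Acciaio, Heiss, Pammer and Yan \cite{AHPY} develop a variational theory of this flow that allows for non-uniqueness. They define a training dynamic to be any curve of maximal slope, and they show that its endpoint at time $T$ solves
\begin{equation}\label{eq:endpoint}
\min_\nu\ \big\{L(\nu)+\cE_G^T(\mu_0,\nu)\big\},\qquad
\cE_G^T(\mu_0,\nu):=\inf_{\eta_0=\mu_0,\ \eta_T=\nu}\ \frac12\int_0^T\big(|\eta'|^2+G(\eta_t)^2\big)\,\d t,
\end{equation}
where $G$ is an upper gradient of $L$ (their Proposition 3.7). They relate the flow to vanishing noise (Theorem 3.3, for smooth potentials), to a Wasserstein proximal step (Theorem 4.16) and to gradient descent (Section 5). Their running example is the clipped ReLU.

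One would like to strengthen \eqref{eq:endpoint} to a characterization, so that it determines the trained network at least approximately, whichever approximation of the flow is used. We show that for the clipped ReLU this is impossible.

The reason is simple. Training pushes a positive mass of neurons onto the kinks of the activation. Later the force on such a neuron may reverse, and the flow does not say when the neuron should leave. Gradient descent has overshot into the flat region and never leaves. A proximal step leaves at once. A smoothed neuron leaves when the accumulated force has been undone. A noisy neuron leaves at a random time governed by the arcsine law.

\paragraph{Our contributions.}
All results concern the clipped ReLU, the square loss and a centered isotropic Gaussian initialization. They hold for every subsequential limit of the four schemes.
\begin{itemize}
\item We prove the four release rules just described, for preactivations on which only one data point acts (Lemma~\ref{lem:release}).
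\item For almost every data set with $M\ge2$ points in dimension $d\ge2$, the four limits differ at all small positive times. The difference is measured by the constants $1,\frac34,\frac58,0$, which do not depend on the data (Theorem~\ref{thm:short}).
\item On the same data sets, the limits of descent, smoothing and noise are not curves of maximal slope for the metric slope. The zero-noise limit also violates dynamic programming (Corollary~\ref{cor:variational}).
\item On an explicit orthogonal data set with bounded labels and initial variance $1/M$, smoothing, noise and proximal steps reach interpolants whose second moment is minimal up to a constant. Gradient descent misses the minimum by a factor of order $M$ (Theorem~\ref{thm:long}).
\item If $G$ is the Clarke slope, all four limits solve \eqref{eq:endpoint}. The solution set then has diameter at most $\sqrt{8TL(\mu_0)}$, and our example attains this bound up to a constant for large $T$ (Corollary~\ref{cor:sharp}).
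\end{itemize}

\paragraph{Paper organization.}
Section~\ref{sec:setup} defines the schemes and their limits. Section~\ref{sec:short} treats short times and Section~\ref{sec:long} long times. Existence and compactness are proved in Appendix~\ref{app}.

\subsection{Related Literature}

The mean-field flow is well posed under smoothness assumptions \cite{CB,MMN}. Wojtowytsch \cite{Woj} proves well-posedness for the ReLU when the initialization lies in a cone and the input distribution satisfies a regularity condition, which excludes finite samples. For finite samples it is known that uniqueness is not guaranteed, and that neurons can stop on the boundary of their inactive region \cite{BPF,MMV,Town}. Boursier, Pillaud-Vivien and Flammarion \cite{BPF} prove that ReLU flows on orthogonal inputs select a minimum-norm interpolant as a balanced initialization tends to zero. We borrow from them the use of orthogonal inputs to decouple the preactivations. Other analyses smooth the activation and add noise \cite{SKM,LJM}. Vardi and Shamir \cite{VS} show that the flow of one ReLU neuron minimizes no nontrivial regularizer exactly, but minimizes the norm up to a factor $2$.

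We are not aware of earlier work showing that these approximations of one training flow disagree for almost every data set, or that the norms they select can differ by an unbounded factor.

Selection by vanishing noise goes back to Bafico and Baldi \cite{BB}. Zero-noise limits are Filippov solutions \cite{BOQ}, and the autonomous scalar case is studied in \cite{FMP}. Markovian solutions of scalar equations can have exponential waiting times \cite{BMN}, whereas ours depend on the past. That different regularizations can select different solutions is known for particular singular vector fields \cite{Sim,CCS}. The proximal scheme is that of Jordan, Kinderlehrer and Otto \cite{JKO}, and near a kink it reduces to Moreau's catching-up algorithm \cite{Mor}.

\subsection{Notations}

We write $\cP_2$ for the probability measures with finite second moment $m_2$, $\cW_2$ for the Wasserstein distance, $|\mu'|$ for the metric derivative of a curve, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable. The metric slope is
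\[
|\partial L|(\mu):=\limsup_{\nu\to\mu}\frac{(L(\mu)-L(\nu))^+}{\cW_2(\mu,\nu)}.
\]
As in \cite{AGS,AHPY}, a Borel function $G$ is a \emph{strong upper gradient} if $|L(\mu_t)-L(\mu_s)|\le\int_s^tG(\mu)|\mu'|$ along every absolutely continuous curve. A \emph{curve of maximal slope} for $G$ satisfies $-\frac{\d}{\d t}L(\mu_t)=|\mu'|^2=G(\mu_t)^2$ for a.e.\ $t$.

\section{Problem Setup}\label{sec:setup}

\subsection{Preliminaries}

Fix $K>0$, and set $\sigma(z):=\min\{K,\max\{0,z\}\}$ and $\sigma':=\one_{(0,K)}$. The points $0$ and $K$ are the \emph{kinks}. Put $\partial\sigma(z):=[0,1]$ at a kink and $\partial\sigma(z):=\{\sigma'(z)\}$ elsewhere.

The data are $(x_i,y_i)\in\R^d\times\R$ for $i\le M$, and $\xi_i:=(x_i,1)$. A neuron $\theta=(w,u)\in\R\times\R^{d+1}$ has preactivations $z_i:=u\cdot\xi_i$. The network, the residuals and the loss are
\[
f_\mu(x):=\int w\,\sigma\big(u\cdot(x,1)\big)\,\mu(\d\theta),\qquad r_i(\mu):=y_i-f_\mu(x_i),\qquad L(\mu):=\frac1{2M}\sum_ir_i(\mu)^2 .
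\]
The initialization is $\mu_0=\mathcal N(0,\gamma^2I)$ with $\gamma>0$, so that $r(\mu_0)=y$. For $r\in\R^M$ and $\chi\in[0,1]^M$ define
\[
v(\theta,r,\chi):=\frac1M\sum_ir_i\,\big(\sigma(z_i),\ w\chi_i\xi_i\big).
\]
We call $\chi$ \emph{admissible} at $\theta$ if $\chi_i\in\partial\sigma(z_i)$ for all $i$. We write $v(\theta,r)$ when $\chi_i=\sigma'(z_i)$.

\subsection{Four approximations of the gradient flow}

Each scheme has a parameter $h\in(0,1]$ and defines a process with $\theta_0\sim\mu_0$.
\begin{itemize}
\item[(D)] \emph{Descent.} $\theta_{m+1}=\theta_m+h\,v(\theta_m,r(\mathrm{Law}\,\theta_m))$.
\item[(S)] \emph{Smoothing.} $\dot\theta_t=v(\theta_t,r(\mathrm{Law}\,\theta_t))$, with $\sigma,\sigma'$ replaced everywhere by $\sigma_h,\sigma_h'$. Here $\sigma_h$ is the convolution of $\sigma$ with any smooth probability density supported in $[-h,h]$.
\item[(N)] \emph{Noise.} $\d\theta_t=v(\theta_t,r(\mathrm{Law}\,\theta_t))\,\d t+h\,\d B_t$, where $B=(B^w,B^u)$ is a standard Brownian motion independent of $\theta_0$.
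\item[(P)] \emph{Proximal steps.} $\mathrm{Law}\,\theta_{m+1}$ minimizes $L(\nu)+\frac1{2h}\cW_2^2(\mathrm{Law}\,\theta_m,\nu)$, and $(\theta_m,\theta_{m+1})$ is an optimal coupling.
\end{itemize}
In (D) and (P), step $m$ is placed at time $mh$ and paths are interpolated linearly.

\begin{lemma}\label{lem:exist}
All four schemes have solutions, and those of (D), (S) and (N) are unique in law. In (P), almost surely $\theta_{m+1}$ is a global minimizer of
\begin{equation}\label{eq:prox}
\theta\longmapsto\frac{|\theta-\theta_m|^2}{2h}-\frac1M\sum_ir_i(\mathrm{Law}\,\theta_{m+1})\,w\,\sigma(z_i).
\end{equation}
\end{lemma}

\begin{proposition}[Compactness]\label{prop:compact}
Fix a scheme and a sequence $h_n\to0$. Along a subsequence, the processes $\theta^n$ can be realized on one probability space so that $\theta^n\to\theta$ locally uniformly, almost surely and in $L^2$. With $\mu_t:=\mathrm{Law}\,\theta_t$, the residuals converge locally uniformly to the continuous function $r(t):=r(\mu_t)$. Almost surely $\theta$ is locally Lipschitz and
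\begin{equation}\label{eq:inclusion}
\dot\theta_t=v(\theta_t,r(t),\chi_t)\quad\text{for a.e.\ $t$, with $\chi_t$ admissible at $\theta_t$.}
\end{equation}
For (N), the Brownian motions also converge locally uniformly, almost surely, to a Brownian motion $B$ independent of $\theta_0$.
\end{proposition}

Both proofs are given in Appendix~\ref{app}. We call $\theta$ a \emph{limit process} and $(\mu_t)$ a \emph{limit curve} of the scheme.

\begin{remark}
The value assigned to $\sigma'$ at the kinks plays no role in (D). On a bounded time interval and for small $h$, each step is piecewise affine with invertible pieces. The iterates therefore have densities, and almost surely never lie on a kink.
\end{remark}

\subsection{From the schemes to curves of maximal slope}

Define the \emph{Clarke slope}, a lower semicontinuous function on $\cP_2$, by
\[
G_c(\mu)^2:=\int\min_{\chi\text{ admissible}}|v(\theta,r(\mu),\chi)|^2\,\mu(\d\theta).
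\]

\begin{proposition}\label{prop:slope}
$G_c$ is a strong upper gradient of $L$. Every limit curve of every scheme is a curve of maximal slope for $G_c$, and satisfies $-\frac{\d}{\d t}L(\mu_t)=\E|\dot\theta_t|^2$ for a.e.\ $t$. For every $T>0$, its endpoint $\mu_T$ solves \eqref{eq:endpoint} with $G=G_c$, and the minimum equals $L(\mu_0)$.
\end{proposition}

\begin{proof}
An absolutely continuous function $z$ has $\dot z=0$ a.e.\ on $\{z\in\{0,K\}\}$. Hence, for a.e.\ $t$, $\frac{\d}{\d t}\sigma(z)=\chi\dot z$ for every $\chi\in\partial\sigma(z)$. For a square-integrable process with absolutely continuous paths and $\E\int_0^T|\dot\theta|^2<\infty$, this gives
\begin{equation}\label{eq:chain}
-\tfrac{\d}{\d t}L(\mu_t)=\E\big[v(\theta_t,r(\mu_t),\chi)\cdot\dot\theta_t\big],
\end{equation}
and the integrand is the same for all admissible $\chi$.

Every Lipschitz curve in $\cP_2$ is the law of such a process with $\E|\dot\theta_t|^2=|\mu'|^2$ \cite[Theorems 8.2.1 and 8.3.1]{AGS}. Thus $|\frac{\d}{\d t}L|\le G_c|\mu'|$ along Lipschitz curves, and the first claim follows by reparametrization.

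For a limit process, \eqref{eq:inclusion} and \eqref{eq:chain} give $-\frac{\d}{\d t}L=\E|\dot\theta|^2\ge\max\{G_c^2,|\mu'|^2\}$. By the upper gradient inequality, all these quantities are equal. Finally, Young's inequality gives $L(\nu)+\cE_{G_c}^T(\mu_0,\nu)\ge L(\mu_0)$ for all $\nu$, and a curve of maximal slope attains equality. This last step is the argument of \cite[Proposition 3.7]{AHPY}.
\end{proof}

\section{Selection under a Short Time Horizon}\label{sec:short}

\subsection{Release from a kink}

\begin{definition}
An index $i$ is \emph{isolated on $[0,T]$} along a path if, for each $j\ne i$, either $\xi_i\cdot\xi_j=0$ or $z_j(t)\notin[0,K]$ for all $t\le T$. The \emph{drive} and the \emph{free motion} of $z=z_i$ are
\[
\lambda(t):=\frac{|\xi_i|^2}{M}\,w_t\,r_i(t),\qquad Q(t):=z(0)+\int_0^t\lambda .
\]
At a kink $k$, put $\varsigma=1$ if $k=0$ and $\varsigma=-1$ if $k=K$. The drive is \emph{inward} at $k$ if $\varsigma\lambda>0$, and \emph{outward} if $\varsigma\lambda<0$.
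\end{definition}

For an isolated index, \eqref{eq:inclusion} and the vanishing of $\dot z$ a.e.\ on the kinks give
\begin{equation}\label{eq:scalar}
\dot z=\lambda\,\one_{(0,K)}(z)\quad\text{a.e.}
\end{equation}
If $z(0)\notin[0,K]$, then $z$ is constant. If $z(0)\in(0,K)$, then $z$ stays in $[0,K]$ and equals $Q$ until it first meets a kink. What happens next depends on the scheme.

\begin{lemma}[Release rules]\label{lem:release}
For a limit process of the indicated scheme, the following holds almost surely whenever $i$ is isolated on $[0,T]$, $z(0)\in(0,K)$ and $k$ is a kink.
\begin{itemize}
\item[(D)] If $z(\alpha)=k$ and $\lambda(\alpha)$ is outward for some $\alpha<T$, then $z=k$ on $[\alpha,T]$.
\item[(S)] $z=\sigma(Q)$ on $[0,T]$.
\item[(P)] If $\lambda(T)$ is inward, then $z(T)\ne k$.
\item[(N)] Suppose that $0<\alpha<\tau<T$ and $Q(\alpha)=k$, and that the drive is outward on $[0,\tau)$ and inward on $(\tau,T]$. Let $\beta:=\varsigma B^u\cdot\xi_i/|\xi_i|$. Then
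\[
\max_{[\tau,T]}\beta<\max_{[\alpha,\tau]}\beta\ \Longrightarrow\ z(T)=k,\qquad
\max_{[\tau,T]}\beta>\max_{[\alpha,\tau]}\beta\ \Longrightarrow\ z(T)\ne k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix a sample for which the convergence in Proposition~\ref{prop:compact} holds. We take $k=0$, since $k=K$ is symmetric. For large $n$, no index $j\ne i$ contributes to the motion of $z^n$ on $[0,T]$. The approximate drives $\lambda^n$ converge uniformly to $\lambda$.

\emph{Descent.} For small $\varepsilon$ and large $n$ we have $\lambda^n\le-c<0$ on $[\alpha,\alpha+\varepsilon]$. If, along a subsequence, all iterates in this interval lay in $(0,K)$, we would get $z(\alpha+\varepsilon)\le-c\varepsilon$, which is impossible. So for large $n$ some iterate lies outside $(0,K)$, and $z^n$ does not move afterwards. Hence $z$ is constant on $[\alpha+\varepsilon,T]$. Let $\varepsilon\to0$.

\emph{Smoothing.} Let $\Psi_h$ solve $\Psi_h'=\sigma_h'(\Psi_h)$ with $\Psi_h(K/2)=K/2$. It is nondecreasing, equals the identity on $[h,K-h]$, and takes values in $[-h,K+h]$. So $|\Psi_h-\sigma|\le2h$. Since $\dot z^n=\lambda^n\sigma_{h_n}'(z^n)$, for large $n$ we have $z^n(t)=\Psi_{h_n}\big(z^n(0)+\int_0^t\lambda^n\big)$. This converges to $\sigma(Q(t))$.

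\emph{Proximal steps.} Vary $u$ along $\xi_i$ in \eqref{eq:prox}. It follows that $z_{m+1}$ minimizes
\[
\zeta\longmapsto\frac{(\zeta-z_m)^2}{2h}-\lambda_{m+1}\sigma(\zeta)
\]
over a neighborhood whose size does not depend on $n$. If $z_m\in[0,K]$, the unique global minimizer is $\sigma(z_m+h\lambda_{m+1})$, and it lies in that neighborhood for large $n$. By induction, $z_{m+1}=\sigma(z_m+h\lambda_{m+1})$. Suppose that $z(T)=0$ and $\lambda(T)>0$. On a fixed interval $[T-\varepsilon,T]$ the iterates then lie in $[0,K/2]$ and increase by at least $ch$ per step. This gives $z(T)\ge c\varepsilon$, a contradiction.

\emph{Noise.} The rescaled process $X^n:=z^n/(h_n|\xi_i|)$ satisfies
\begin{equation}\label{eq:X}
\d X^n=\d\beta^n+\frac{\lambda^n}{h_n|\xi_i|}\,\one_{(0,K)}(z^n)\,\d t .
\end{equation}
The functions $\beta^n$ converge uniformly, so they are equicontinuous.

Assume the first inequality. Choose $\alpha<s<s'<\tau$ and $\eta>0$ such that $\beta\le\beta_s-3\eta$ on $[s',T]$. For large $n$ we have $z^n<K$ and $\lambda^n\le-c$ on $[0,s']$. Because $Q(s)<0$, there is a last time $g_n\le s$ at which $z^n\le0$. If $g_n<s$, then
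\[
0<X^n_s\le\beta^n_s-\beta^n_{g_n}-\frac{c\,(s-g_n)}{h_n|\xi_i|}.
\]
Thus $s-g_n=O(h_n)$, and $\limsup_nX^n_s\le0$ by equicontinuity. The drift in \eqref{eq:X} is nonpositive on $[s,s']$ and vanishes whenever $X^n<0$. Consequently $X^n_t\le X^n_s+\beta^n_t-\beta^n_s\le-\eta$ for all $t\in[s',T]$ and large $n$. Hence $z(T)=0$.

Assume the second inequality. Choose $0<\alpha'<\alpha$, $\tau<\tau'<s<T$ and $\eta>0$ such that $\beta_s\ge\max_{[\alpha',\tau']}\beta+3\eta$. Let $g_n$ now be the last time in $[0,\tau']$ at which $z^n\ge0$. Since $z(\alpha')>0$, we have $g_n\ge\alpha'$ for large $n$. The drift vanishes on $(g_n,\tau']$ and is nonnegative on $[\tau',T]$. So $X^n_t\ge\beta^n_t-\beta^n_{g_n}\ge\eta$ on a fixed interval $[s,s+\varepsilon]\subset[0,T]$. If $z$ vanished on this interval, $z^n$ would lie in $(0,K)$ there and have drift $\lambda^n\ge c>0$, which is a contradiction. As $z$ is nondecreasing on $[\tau,T]$, we conclude that $z(T)>0$.
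\end{proof}

\subsection{Four universal constants}

\begin{assumption}\label{ass}
There are an index $i$, a kink $k$ and a vector $u^*$ such that $u^*\cdot\xi_i=k$, $u^*\cdot\xi_j\notin[0,K]$ for $j\ne i$, and
\[
\varsigma\,y_i\,g>0,\qquad\text{where } g:=\frac1M\sum_jy_j\,\sigma(u^*\cdot\xi_j).
\]
\end{assumption}

\begin{lemma}
If $d\ge2$ and $M\ge2$, Assumption~\ref{ass} holds for Lebesgue-almost every data set.
\end{lemma}

\begin{proof}
For almost every data set, the convex hull of the inputs has an edge containing exactly two inputs, say $x_1$ and $x_2$, and $0<|y_1|<|y_2|$. Some affine function vanishes at $x_1,x_2$ and is negative at the other inputs. By adding a large multiple of it, we can prescribe $z_1$ and $z_2$ freely while making all other $z_j$ negative.

Take $i=1$ and $z_2>K$. If $y_1y_2>0$, take $z_1=0$, so that $g=Ky_2/M$. If $y_1y_2<0$, take $z_1=K$, so that $g=K(y_1+y_2)/M$. In both cases $\varsigma y_1g>0$.
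\end{proof}

Fix a closed ball $U$ around $u^*$ on which $z_j\notin[0,K]$ for $j\ne i$ and $|z_i-k|<K$. Let $\Gamma$ be the intersection of the hyperplane $\{z_i=k\}$ with the concentric ball of half the radius. Set
\[
E:=\{(w,u):\ u\in\Gamma,\ 0<w\,\mathrm{sgn}(g)\le1\}.
\]
At small times, a neuron in $E$ sits on a kink although its drive is inward.

\begin{theorem}[Immediate separation]\label{thm:short}
Under Assumption~\ref{ass} there is $c_E>0$, the same for all schemes, such that every limit curve satisfies
\[
\lim_{t\downarrow0}\frac{\mu_t(E)}{c_E\,t^3}=\kappa,\qquad
\kappa_{\rm D}=1,\quad\kappa_{\rm S}=\frac34,\quad\kappa_{\rm N}=\frac58,\quad\kappa_{\rm P}=0 .
\]
In particular, limit curves of two different schemes differ at all sufficiently small $t>0$.
\end{theorem}

\begin{proof}
\textbf{Step 1 (Localization).}
Use the coordinates $(w,\zeta,\pi)$, where $\zeta:=\varsigma(z_i-k)$ and $\pi$ is the orthogonal projection of $u$ onto $\{z_i=k\}$. By \eqref{eq:inclusion}, a path with $|w|\le1$ at some time in $[0,1]$ has speed at most a deterministic constant on $[0,1]$.

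Consider a path that ends in $E$ at a small time $t$, or one that starts with $\pi\in\Gamma$, $|w_0|\le1$ and $|\zeta_0|\le t$. During $[0,t]$ it has $u\in U$ and $\zeta=O(t)$. So $i$ is isolated, $\pi$ is constant, and
\begin{equation}\label{eq:local}
\dot w=g+o(1),\qquad\varsigma\lambda=(b+o(1))\,\frac wg,\qquad b:=\frac{|\xi_i|^2|y_ig|}{M}.
\end{equation}
The errors tend to zero with $t$, uniformly over these paths.

Write $w_0=-gtp$ and $\zeta_0=bt^2q$. Almost surely $\zeta_0\neq0$. By \eqref{eq:scalar}, a path that ends in $E$ must have $\zeta_0>0$ and an outward drive at some time. Hence $w/g$ crosses zero in $(0,t)$, and \eqref{eq:local} gives $(p,q)\in(0,2)^2$ for small $t$.

\textbf{Step 2 (Scaling).}
Fix $(p,q)\in(0,2)^2$ and $\pi\in\Gamma$. By \eqref{eq:local}, uniformly in $s\in[0,1]$,
\[
\frac{w_{ts}}{gt}\to s-p,\qquad\frac{\varsigma(Q(ts)-k)}{bt^2}\to q-ps+\frac{s^2}2 .
\]
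If $p>1$ or $q>p^2/2$, the path is not in $E$ at time $t$ once $t$ is small. Suppose that $p<1$ and $q<p^2/2$. The path then reaches the kink at a time $\alpha$, and its drive turns from outward to inward at a time $\tau$, where
\[
\alpha/t\to a:=p-\sqrt{p^2-2q},\qquad\tau/t\to p .
\]
Put $\omega:=(p-a)/(1-a)\in(0,1)$. We claim that, for $\omega\ne\frac12$, the conditional probability of $\{\theta_t\in E\}$ given the starting point tends to
\[
\psi_{\rm D}(\omega)=1,\qquad\psi_{\rm S}(\omega)=\one_{\{\omega>1/2\}},\qquad\psi_{\rm N}(\omega)=\tfrac2\pi\arcsin\sqrt\omega,\qquad\psi_{\rm P}(\omega)=0 .
\]
For (D) and (P) this is immediate from Lemma~\ref{lem:release}. For (S), the second root of the parabola is $2p-a$, and it exceeds $1$ exactly when $\omega>\frac12$.

For (N), the process $t^{-1/2}\beta_{ts}$ is a Brownian motion independent of $\theta_0$. The errors in $\alpha/t\to a$ and $\tau/t\to p$ have deterministic bounds. By Lemma~\ref{lem:release} and continuity of paths, the limit is the probability that a Brownian motion on $[a,1]$ attains its maximum before time $p$. L\'evy's arcsine law states that the time of the maximum on $[0,1]$ is almost surely unique and has distribution function $\psi_{\rm N}$ \cite{MP}. This proves the claim.

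\textbf{Step 3 (Integration).}
Let $\rho$ be the Gaussian density of $(w_0,\zeta_0,\pi)$, and let $\bar\rho:=\int_\Gamma\rho(0,0,\cdot)>0$. By dominated convergence,
\[
t^{-3}\mu_t(E)\to|g|\,b\,\bar\rho\iint_{0<p<1,\ 0<q<p^2/2}\psi(\omega)\,\d p\,\d q .
\]
Substituting $q=pa-a^2/2$ and then $p=a+\omega(1-a)$, the double integral becomes
\[
\int_0^1(1-a)^2\,\d a\int_0^1\omega\,\psi(\omega)\,\d\omega=\frac\kappa6,\qquad\kappa:=\int_0^12\omega\,\psi(\omega)\,\d\omega .
\]
This gives $\kappa=1,\frac34,0$ for (D), (S), (P). The arcsine law has second moment $\frac38$, so integration by parts gives $\kappa_{\rm N}=\frac58$. Take $c_E=|g|b\bar\rho/6$.
\end{proof}

\subsection{Consequences for the variational formulation}

One might try to remove the ambiguity in Proposition~\ref{prop:slope} by using the metric slope, or by changing the running cost in the control problem of \cite{AHPY}. The first change excludes three of the four schemes. The second cannot single out the zero-noise limits.

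\begin{corollary}\label{cor:variational}
Let Assumption~\ref{ass} hold.
\begin{itemize}
\item[(i)] No limit curve of (D), (S) or (N) is a curve of maximal slope for $|\partial L|$.
\item[(ii)] If $(\mu_t)$ is a limit curve of (N) and $t>0$ is small, then $(\mu_{t+s})_{s\ge0}$ is not a limit curve of (N) started from $\mu_t$.
\end{itemize}
\end{corollary}

The tail of a finite-cost minimizer of $\int_0^\infty e^{-t}(\frac12|\mu'|^2+\ell(\mu_t))\,\d t$ is again a minimizer. So by (ii), no problem of this form with finite value has exactly the zero-noise limits as its minimizers for all sub-Gaussian initial laws.

\begin{proof}
(i) For a.e.\ $t$, almost surely \eqref{eq:inclusion} holds at $t$ and $\dot z_j=0$ for every $z_j$ on a kink. Fix such a small $t$, and put $V:=\one_E(\theta_t)\,(0,\,w_tr_i\xi_i/M)$. On $\{\theta_t\in E\}$ we have $\dot u_t=0$, and $V$ moves $z_i$ into $(0,K)$. So $V\perp\dot\theta_t$, and by dominated convergence the law $\nu_\varepsilon$ of $\theta_t+\varepsilon(\dot\theta_t+V)$ satisfies
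\[
L(\mu_t)-L(\nu_\varepsilon)=\varepsilon D+o(\varepsilon),\qquad\cW_2(\mu_t,\nu_\varepsilon)\le\varepsilon\sqrt D,\qquad D:=\E|\dot\theta_t|^2+\E|V|^2 .
\]
Hence $|\partial L|^2(\mu_t)\ge D=-\frac{\d}{\d t}L(\mu_t)+\E|V|^2$. The last term is positive by Theorem~\ref{thm:short}.

(ii) The law $\mu_t$ is sub-Gaussian, which is all that Appendix~\ref{app} needs. Let $\tilde\theta$ be a limit process started from it. We include the indicator of $\{\zeta^n_0=0\}$ among the almost surely convergent variables. Its limit is at most $\one_{\{\tilde\zeta_0=0\}}$ and has the same mean, so the two are equal.

Suppose that $\tilde\theta_s\in E$ with $s$ small. As in Step 1 above, $i$ is isolated and $\tilde w/g$ increases on $[0,s]$. If $\tilde w_0/g\ge0$, the drive is inward on $(0,s]$, so \eqref{eq:scalar} forces $\tilde\zeta=0$ on $[0,s]$. Almost surely $\max_{[0,s]}\beta>0$. The last paragraph of the proof of Lemma~\ref{lem:release} then applies with $\alpha'=\alpha=\tau=0$, because $\zeta_0^n=0$, and it rules this case out. Therefore
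\[
\P(\tilde\theta_s\in E)\le\mu_t(-Cs\le w/g<0)\to0\qquad\text{as }s\downarrow0 .
\]
In contrast, Theorem~\ref{thm:short} gives $\mu_{t+s}(E)\ge c_Et^3/2$ for small $t$ and $s$.
\end{proof}

\section{Implicit Regularization under Infinite Training Time}\label{sec:long}

\subsection{An unbounded gap}

Let $M$ be even and $d=M-1$. Let the inputs be the vertices of a regular simplex with $|x_i|^2=M-1$ and $x_i\cdot x_j=-1$ for $i\ne j$. Then $\sum_ix_i=0$, and the inputs are orthogonal in the sense that $\xi_i\cdot\xi_j=M\one_{\{i=j\}}$. Take the fan-in scaling $\gamma^2=1/M$, so that the $z_i(0)$ are independent standard Gaussians.

Split the indices into halves $I_+$ and $I_-$, and let $\epsilon_i=\pm1$ on $I_\pm$. The labels and the test point are
\[
y_i=Y\ \text{ on }I_+,\qquad y_i=(1-\delta)Y\ \text{ on }I_-,\qquad x_*:=M^{-1/2}\sum_i\epsilon_ix_i .
\]
Note that $|x_*|^2=M$, so $x_*$ has essentially the norm of a training input.

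\begin{theorem}[Scheme-dependent regularization]\label{thm:long}
For every $K>0$ there are $\delta\in(0,\frac14]$, $Y\ge1$ and $c,C>0$ such that the following holds for the data above and all large even $M$. Every limit curve of every scheme converges in $\cW_2$ to a measure $\mu_\infty$ with $L(\mu_\infty)=0$. Moreover:
\begin{itemize}
\item[(i)] For (S), (N) and (P), $\ m_2(\mu_t)\le C$ and $\sup_x|f_{\mu_t}(x)|\le C$ for all $t\in[0,\infty]$.
\item[(ii)] For (D), $\ m_2(\mu_t)\ge cM$ for all $t\ge CM$, and
\[
m_2(\mu_\infty)=(1+o(1))\Big(\frac{\delta Y}K\Big)^2M,\qquad f_{\mu_\infty}(x_*)\ge c\sqrt M .
\]
\end{itemize}
\end{theorem}

Every interpolant has $m_2\ge Y^2/K^2$, so the second moments in (i) are minimal up to a constant.

\begin{corollary}[Sharpness]\label{cor:sharp}
For any data, every solution $\nu$ of \eqref{eq:endpoint} with $G=G_c$ satisfies $\cW_2^2(\mu_0,\nu)\le2TL(\mu_0)$. For every large $T$ there are data and a Gaussian $\mu_0$, with $L(\mu_0)\le C$ and $m_2(\mu_0)\le2$, for which the solutions selected by (D) are at distance at least $c\sqrt T$ from those selected by (S), (N) and (P). The constants depend only on $K$.
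\end{corollary}

\begin{proof}
We have $\cW_2^2(\mu_0,\nu)/(2T)\le\cE_{G_c}^T(\mu_0,\nu)\le L(\mu_0)$. For the lower bound, apply Theorem~\ref{thm:long} with the largest even $M\le T/C$, and use $\cW_2(\nu,\nu')\ge\sqrt{m_2(\nu)}-\sqrt{m_2(\nu')}$.
\end{proof}

In particular, the factor $e^T$ in the moment bound of \cite[Proposition 4.18]{AHPY} can be replaced by linear growth in $T$, and uniformly in the data by nothing smaller.

\subsection{The common first phase}

In this subsection and the next, constants depend only on $K$. We choose $\delta$ small, then $Y$ large, and finally $M$ large. Every index is isolated at all times, and its drive is $wr_i$.

\begin{lemma}\label{lem:sym}
For every limit process, $r_i(t)$ takes a single value $r_\pm(t)$ on $I_\pm$.
\end{lemma}

\begin{proof}
A permutation within the two halves acts on $u$ as an orthogonal map that permutes the $\xi_i$. It preserves $\mu_0$ and $L$. For (D), (S) and (N) the claim therefore follows from uniqueness in Lemma~\ref{lem:exist}.

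For (P), the permuted process is again a limit process, so it suffices to show that the limit is unique. By \eqref{eq:scalar} and Lemma~\ref{lem:release}, if $z_i(0)\in(0,K)$ then $wr_i-\dot z_i$ lies a.e.\ in the normal cone of $[0,K]$ at $z_i$. Couple two limit processes $\theta,\tilde\theta$ so that they start at the same point. Monotonicity of the normal cone gives $\frac{\d}{\d t}|z_i-\tilde z_i|\le|wr_i-\tilde w\tilde r_i|$. On a bounded time interval, $|r-\tilde r|$ is at most a multiple of $e(t):=\|\theta_t-\tilde\theta_t\|_2$. Together with the equation for $w$, this bounds $e(t)$ by a multiple of $\int_0^te$. Hence $e=0$.
\end{proof}

From now on $r=(r_+,r_-)$. Let $F_\pm:=\frac2M\sum_{I_\pm}\sigma(z_i)$ and $F:=(F_+,F_-)$. The prediction on $I_\pm$ is $f_\pm:=\E[wF_\pm]$, and
\begin{equation}\label{eq:reduced}
\dot w=\tfrac12\,r\cdot F,\qquad\dot z_i=w\,r_\pm\one_{(0,K)}(z_i)\quad(i\in I_\pm),\qquad\dot r=-Ar,
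\end{equation}
where
\[
A:=\tfrac12\E[FF^\top]+\mathrm{diag}(J_+,J_-),\qquad J_\pm:=\tfrac2M\sum_{I_\pm}\E\big[w^2\one_{(0,K)}(z_i)\big]\ge0 .
\]

With positive probability all $z_i(0)$ lie outside $[0,K]$, and then $F$ is constant in time. Each of the values $(K,0)$, $(0,K)$ and $(K,K)$ occurs in this way. So for fixed $M$ the matrix $A$ is uniformly positive definite and $A_{+-}>0$. The residual thus decays exponentially, and \eqref{eq:reduced} shows that $\theta_t$ converges in $L^2$. This proves the first assertion of Theorem~\ref{thm:long}. We also have
\begin{equation}\label{eq:u}
|u_t-u_0|^2=\frac1M\sum_i\big(z_i(t)-z_i(0)\big)^2\le K^2,\qquad\E|u_0|^2=1 .
\end{equation}

Let $Z$ be a standard Gaussian, and let $H_\pm$ be the fraction of $i\in I_\pm$ with $z_i(0)>0$. Let $\Omega_0$ be the event that $|w_0|\le M^{-1/3}$ and that, in each half,
\begin{itemize}
\item the fraction of indices with $z_i(0)>K$ is at least $\frac12\P(Z>K)$;
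\item the fraction of indices with $0<z_i(0)\le M^{-3/5}$ is at most $M^{-3/5}$.
\end{itemize}
Chernoff bounds give $\P(\Omega_0^c)\le e^{-cM^{1/3}}\le\frac12$. On $\Omega_0$ we have $F_\pm\ge s_0:=\frac K2\P(Z>K)$ at all times.

\begin{lemma}[Saturation]\label{lem:phase}
Let $t_0:=Y^{-1/2}$, and let $t_1$ be the first zero of $r_+r_-$. For every scheme:
\begin{itemize}
\item[(a)] $t_0<t_1\le C/\delta$, $\ r_-(t_1)=0$ and $0<r_+(t_1)\le2\delta Y$. Moreover $r_+>0>r_-$ on $(t_1,\infty)$.
\item[(b)] $\int_0^{t_1}|r|\le CY$. On $\Omega_0$ we have $w_{t_1}\ge2c_1Y$ for a constant $c_1>0$.
\item[(c)] On $\Omega_0$, every $z_i$ that starts in $(M^{-3/5},K)$ reaches $K$ before $t_0$, with outward drive, and stays there until $t_1$. If also $w_0>0$, this holds for every $z_i$ that starts in $(0,K)$.
\end{itemize}
Consequently, for $t_0\le t\le t_1$,
\begin{equation}\label{eq:frozen}
\|F_\pm(t)-KH_\pm\|_2\le2KM^{-3/5}.
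\end{equation}
\end{lemma}

\begin{proof}
On $[0,t_1)$ both residuals are positive. They are nonincreasing because $A$ has nonnegative entries. With $\Xi(t):=\frac12\int_0^t(r_++r_-)$, we have on this interval
\begin{equation}\label{eq:clock}
0\le\dot w\le K\dot\Xi,\qquad\text{and}\qquad\dot w\ge s_0\dot\Xi\ \text{ on }\Omega_0 .
\end{equation}
For $t\le\min\{t_0,t_1\}$ it follows that $|f_\pm|\le K(1+K\sqrt Y)\le Y/4$. Hence $t_1>t_0$, and $r_\pm\ge Y/2$ on $[0,t_0]$.

Work on $\Omega_0$. While $w<0$, each $z_i$ decreases by at most $2\int|w|\,\d\Xi\le w_0^2/s_0<M^{-3/5}$. After that the drive is positive until $t_1$. Since $w_t\ge s_0Yt/2-1$ on $[0,t_0]$, we have $\int_0^{t_0}w^+r_\pm\ge cY>K$. This proves (c) and \eqref{eq:frozen}.

By \eqref{eq:clock}, $Y\ge f_+\ge\frac12s_0^2\,\Xi-K$ on $[0,t_1)$. So $\Xi\le CY$ and $|w|\le|w_0|+CY$ there. As $\|H_+-H_-\|_2=M^{-1/2}$, \eqref{eq:frozen} gives $|f_+-f_-|\le CYM^{-1/2}$. Therefore
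\[
\delta Y/2\le r_+-r_-\le2\delta Y\qquad\text{on }[t_0,t_1).
\]
Thus $\dot\Xi\ge\delta Y/4$ and $t_1\le C/\delta$, and the residual that vanishes at $t_1$ is $r_-$. The pair $(r_+,-r_-)$ solves a linear system with positive off-diagonal coefficients, so both of its entries are positive after $t_1$. This proves (a).

Finally, $(1-\delta)Y=f_-(t_1)\le K(1+K\,\Xi(t_1))$. So $\Xi(t_1)\ge cY$, and (b) follows from \eqref{eq:clock}.
\end{proof}

\subsection{Smoothing, noise and proximal steps}

After $t_1$ the predictions on $I_-$ are too large. These three schemes can lower them by releasing preactivations from the kink, which keeps the output weights bounded.

\begin{proof}[Proof of Theorem~\ref{thm:long}(i)]
Since $A_{++}\ge s_0^2/4$ and $A_{+-}\le K^2/2$, integrating the equation for $r_+$ gives
\begin{equation}\label{eq:rplus}
\int_{t_1}^Tr_+\le C\Big(\delta Y+\int_{t_1}^T|r_-|\Big)\qquad\text{for all }T>t_1 .
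\end{equation}
We claim that $\int_{t_1}^\infty|r_-|\le\Lambda Y$ for a constant $\Lambda\ge1$. Given this, \eqref{eq:rplus} and Lemma~\ref{lem:phase}(b) yield $\int_0^\infty|r|\le CY$. Then $|w_t|\le|w_0|+CY$ for all $t$, and (i) follows from \eqref{eq:u} and $|f_{\mu_t}|\le K\E|w_t|$.

Suppose instead that $\int_{t_1}^T|r_-|=\Lambda Y$ for some finite $T$. We derive a contradiction, choosing $\Lambda$ before $\delta$.

\textbf{Step 1 (The output weights hardly move).}
By \eqref{eq:reduced}, $\|\dot w\|_2^2\le\frac12r^\top Ar=-\frac12|r|\frac{\d}{\d t}|r|$. The Cauchy--Schwarz inequality, \eqref{eq:rplus} and Lemma~\ref{lem:phase}(a) give
\begin{equation}\label{eq:move}
\int_{t_1}^T\|\dot w\|_2\le\Big(\int_{t_1}^T|r|\Big)^{1/2}|r(t_1)|^{1/2}\le C\sqrt{\Lambda\delta}\,Y .
\end{equation}
Let $\Omega_1$ be the part of $\Omega_0$ on which $w\ge c_1Y$ throughout $[t_1,T]$. By Markov's inequality, $\P(\Omega_1^c)\le\P(\Omega_0^c)+C\sqrt{\Lambda\delta}$.

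\textbf{Step 2 (A fixed fraction of preactivations falls from $K$ to $0$).}
Fix $j\in I_-$, and set $\Omega_2:=\Omega_1\cap\{w_0>0,\ 0<z_j(0)<K\}$. For (N), intersect $\Omega_2$ further with
\[
\Big\{\max_{[t_1,2t_1]}\beta>\max_{[0,t_1]}\beta\Big\},\qquad\beta:=-B^u\cdot\xi_j/|\xi_j| .
\]
Since $t_1$ is deterministic, this event has probability $\frac12$ and is independent of $\theta_0$. So if $\Lambda\delta$ is small and $M$ is large, then $\P(\Omega_2)\ge c_2:=\frac18\P(0<Z<K)$.

On $\Omega_2$ the drive $wr_-$ is positive on $[0,t_1)$ and negative on $(t_1,T]$, and $z_j(t_1)=K$. We show that $z_j(T)=0$.

For (S), Lemma~\ref{lem:phase}(b) gives $Q(T)\le K+CY^2-c_1\Lambda Y^2$. This is negative for large $\Lambda$, so $z_j(T)=\sigma(Q(T))=0$.

For (N) and (P), recall that $|r|$ is nonincreasing, so $\int_{t_1}^{2t_1}|r_-|\le2\delta Yt_1\le CY$. For large $\Lambda$ we therefore have $T>2t_1$ and $\int_{2t_1}^T|r_-|\ge Y$. Lemma~\ref{lem:release} gives $z_j(2t_1)<K$. From then on $z_j$ decreases at speed at least $c_1Y|r_-|$ until it reaches $0$. Since $c_1Y^2>K$, it does so by time $T$.

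\textbf{Step 3 (Contradiction).}
On every path, $w\dot z_j=w^2r_-\one_{(0,K)}(z_j)\le0$ after $t_1$. On $\Omega_2$, Step 2 gives $\int_{t_1}^Tw\dot z_j\le-c_1KY$. With \eqref{eq:move} we obtain
\[
f_-(T)-f_-(t_1)=\E\int_{t_1}^T\big(\dot w\,\sigma(z_j)+w\dot z_j\big)\le CK\sqrt{\Lambda\delta}\,Y-c_1c_2KY .
\]
The right side is negative for small $\delta$. This contradicts $r_-(T)<0=r_-(t_1)$.
\end{proof}

\subsection{Gradient descent}

Under (D) the saturated preactivations stay where they are. The two halves must then be told apart through the random difference $H_+-H_-$, which has size $M^{-1/2}$.

\begin{proof}[Proof of Theorem~\ref{thm:long}(ii)]
The numbers $\delta$ and $Y$ are now fixed, and constants may depend on them.

\textbf{Step 1 (Rate of convergence).}
By Lemma~\ref{lem:phase}(c) and the rule for (D), \eqref{eq:frozen} holds for all $t\in[t_0,\infty]$. The variables $H_\pm$ are independent with variance $1/(2M)$. Hence $A\ge(c/M)I$ for $t\ge t_0$, and
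\begin{equation}\label{eq:decay}
|r(t)|\le Ce^{-ct/M},\qquad\int_0^\infty|r|\le CM .
\end{equation}
For $t\ge CM$, with $C$ large, it follows that
\[
\delta Y/2\le f_+-f_-\le\|w_t\|_2\,\|F_+-F_-\|_2\le C\|w_t\|_2\,M^{-1/2}.
\]
So $m_2(\mu_t)\ge cM$.

\textbf{Step 2 (The final output weights).}
Put
\[
\Sigma:=\tfrac12(H_++H_-),\qquad\Delta:=\tfrac12\sqrt M\,(H_+-H_-)=M^{-1/2}\sum_i\epsilon_i\one_{\{z_i(0)>0\}} .
\]
These variables are orthogonal in $L^2$, with $\|\Delta\|_2=\frac12$ and $\frac12\le\|\Sigma\|_2\le1$. Integrate $\dot w=\frac12r\cdot F$ from $t_0$, and use \eqref{eq:frozen} and \eqref{eq:decay}. This gives real numbers $p,q$ such that
\[
w_\infty=p\Sigma+q\Delta+O(M^{2/5})\quad\text{in }L^2 .
\]
At $t=\infty$ we have $F_++F_-=2K\Sigma+O(M^{-3/5})$ and $\sqrt M(F_+-F_-)=2K\Delta+O(M^{-1/10})$ in $L^2$. Let $W:=\|w_\infty\|_2$. The interpolation conditions $f_++f_-=(2-\delta)Y$ and $f_+-f_-=\delta Y$ become
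\[
p=O\big(M^{2/5}+M^{-3/5}W\big),\qquad\tfrac12Kq=\delta Y\sqrt M+O\big(M^{2/5}+M^{-1/10}W\big).
\]
Since $W\le|p|+|q|+O(M^{2/5})$, we get $W=O(\sqrt M)$, and then
\begin{equation}\label{eq:wfinal}
w_\infty=\frac{2\delta Y}K\sqrt M\,\Delta+O(M^{2/5})\quad\text{in }L^2 .
\end{equation}
Together with \eqref{eq:u}, this proves the formula for $m_2(\mu_\infty)$.

\textbf{Step 3 (The test point).}
We have $(x_*,1)=\sum_i(\epsilon_iM^{-1/2}+M^{-1})\,\xi_i$. Let $\phi(z):=K$ on $(0,K)$ and $\phi(z):=z$ elsewhere. On $\Omega_0$, $z_i(\infty)=\phi(z_i(0))$ for all but at most $M^{2/5}$ indices, and each exception has error at most $K$. On $\Omega_0$ the final preactivation at $x_*$ is therefore
\[
z_*=\sum_i\big(\epsilon_iM^{-1/2}+M^{-1}\big)\,\phi(z_i(0))+O(M^{-1/10}).
\]
Since $\sum_i\epsilon_i=0$, the central limit theorem and the law of large numbers show that $(\Delta,z_*)$ converges in law to a Gaussian pair $(N_1,N_2)$. Here $\E N_1=0$ and
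\[
\mathrm{Cov}(N_1,N_2)=\mathrm{Cov}\big(\one_{\{Z>0\}},\phi(Z)\big)=\tfrac12\E|\phi(Z)|>0 .
\]
The variables $\Delta\,\sigma(z_*)$ are bounded in $L^2$. So \eqref{eq:wfinal} and Gaussian integration by parts give
\[
\frac{f_{\mu_\infty}(x_*)}{\sqrt M}\to\frac{2\delta Y}K\,\E[N_1\sigma(N_2)]=\frac{2\delta Y}K\,\mathrm{Cov}(N_1,N_2)\,\P(0<N_2<K)>0 .\qedhere
\]
\end{proof}

\section{Conclusion, Limitations and Future Work}

For clipped-ReLU networks, the loss, the Wasserstein metric and the initialization do not determine the implicit regularization. With the Clarke slope, the endpoint problem \eqref{eq:endpoint} admits all four limits, and its solutions can be as far apart as the energy bound allows, up to a constant. With the metric slope, the definition of a training dynamic excludes the limit of gradient descent for almost every data set with $d,M\ge2$. A sharper theory has to specify how neurons leave a kink.

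Our statements hold for every subsequential limit, but we do not prove that each scheme has a single limit for general data. The unbounded gap is proved only for the orthogonal data of Section~\ref{sec:long}, whose dimension grows with $M$, and we have not optimized the dependence on $K$. We let $h\to0$ before $t\to\infty$, and we do not treat the unclipped ReLU.

Two questions remain open. The first is which release laws arise when the step size and the noise level vanish together. The second is whether the gap of Theorem~\ref{thm:long} persists for randomly sampled inputs.

\appendix
\section{Postponed proofs}\label{app}

We work on a fixed interval $[0,T]$, and constants may depend on $T$ and on the data. The initial law only needs to be sub-Gaussian. In (D), (S) and (N), the $w$-component of the drift is at most $K|r|_\infty$, while $|r|_\infty\le|y|_\infty+K\E|w|$. Gronwall's inequality therefore bounds the residuals uniformly in $h$. It bounds the Picard iterates below in the same way. In (P) the residuals are bounded because $L$ does not increase.

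\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Scheme (D) is explicit. For (S) and (N), fix $h$ and prescribe a continuous residual $r(\cdot)$. Solve the resulting equation for one neuron, and let $\mathcal Tr$ be the residual of its law. It suffices to show that
\begin{equation}\label{eq:picard}
|\mathcal Tr(t)-\mathcal T\tilde r(t)|^2\le C_h\int_0^t|r-\tilde r|^2
\end{equation}
on bounded sets, since Picard iteration then yields a unique fixed point.

For (S), the vector field has local Lipschitz constant $C_h(1+|w|)$ in $(\theta,r)$, and $|w_t|\le|w_0|+C$. So $|\theta_t-\tilde\theta_t|\le C_he^{C_h|w_0|}\int_0^t|r-\tilde r|$, which implies \eqref{eq:picard}.

For (N), the drift is Borel with linear growth and the noise is additive and nondegenerate. By Girsanov's theorem there is a weak solution, unique in law \cite[Section 5.3]{KS}. The laws $P,\tilde P$ of the paths on $[0,t]$ have relative entropy $\mathrm{Ent}(P|\tilde P)\le Ch^{-2}\int_0^t|r-\tilde r|^2$. The Cauchy--Schwarz inequality and the bound of the squared Hellinger distance by the entropy give
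\[
\Big|\int\varphi\,\d(P-\tilde P)\Big|^2\le2\,\mathrm{Ent}(P|\tilde P)\int\varphi^2\,\d(P+\tilde P).
\]
Taking $\varphi=w_t\sigma(z_i(t))$ proves \eqref{eq:picard}.

For (P), a minimizing sequence has bounded second moments, so a subsequence converges weakly. Along it $L$ converges, because $w\sigma(z_i)$ is continuous with linear growth. Since $\cW_2$ is weakly lower semicontinuous, a minimizer exists. The process is obtained by gluing optimal couplings.

The law of $(\theta_m,\theta_{m+1})$ minimizes $L(\mathrm{Law}\,\theta_{m+1})+\frac1{2h}\E|\theta_{m+1}-\theta_m|^2$ among all plans with the given first marginal. Suppose that $\theta_{m+1}$ failed to minimize \eqref{eq:prox} with positive probability. Then some fixed rational point would do strictly better on an event of positive probability. Sending a fraction $\varepsilon$ of that event to this point changes the functional by $-c\varepsilon+O(\varepsilon^2)$ with $c>0$, a contradiction.
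\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:compact}]
Clarke's first-order condition for \eqref{eq:prox} gives
\[
\theta_{m+1}-\theta_m=h\,v\big(\theta_{m+1},r(\mathrm{Law}\,\theta_{m+1}),\chi\big)
\]
with $\chi$ admissible at $\theta_{m+1}$. Hence every scheme has the form $\theta^n_t=\theta^n_0+\int_0^tv^n+h_nB^n_t$, with $B^n=0$ except in (N), and
\[
|v^n|\le C\Big(1+|w^n_0|+\sup_{[0,T]}|B^n|\Big).
\]
So the laws of $(\theta^n,B^n)$ are tight on path space, and the variables $\sup_{[0,T]}|\theta^n|^2$ are uniformly integrable. The theorems of Prokhorov and Skorokhod give the stated convergence of the paths, and hence of the residuals. The law of $(\theta^n_0,B^n)$ does not depend on $n$, which gives the independence claim.

Finally, fix a convergent sample. Up to an error that tends to zero uniformly, $v^n_t=v(\theta_t,r(t),\chi^n_t)$ with $\chi^n_t\in[0,1]^M$. Whenever $z_i(t)$ is not a kink, the $i$-th entry of $\chi_t^n$ equals $\sigma'(z_i(t))$ for large $n$. Since $v$ is affine in $\chi$, any weak-$*$ limit point of $(\chi^n)$ is admissible for a.e.\ $t$ and satisfies \eqref{eq:inclusion}.
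\end{proof}

\end{document}
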